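# Necessary and sufficient conditions for learning dynamical systems from a finite trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction by regularized least squares from one trajectory of a Markov process. We assume that an invariant measure exists, but impose no mixing condition. Dependence is measured by the missed mass $\psi(n)$, the largest value of the measure of a set times the probability of avoiding it for $n$ steps. We prove that the error is bounded by the i.i.d. term plus a term proportional to $T^{-1}\max_{n\le T}n\psi(n)$, with universal constants and no logarithmic factors. A lower bound, valid for each individual process, makes this a characterization: the rate $T^{-1/2}$ is attainable uniformly over bounded feature maps if and only if $\psi(T)=O(T^{-1/2})$. For uniformly geometrically ergodic systems with relaxation time $\vartheta$, the known bound $\vartheta/\sqrt T$ improves to the optimal $1/\sqrt T+\vartheta/T$. We also give high-probability bounds and fast rates.

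## 1 Introduction

Suppose that a Markov process with kernel $P$ and invariant measure $\pi$ is observed for $T$ steps, and that we wish to estimate $f_\star(x)=\mathbb E[X_{t+1}\mid X_t=x]$ in $L^2(\pi)$. Kachaiev, Villa and Rosasco (2026), henceforth KVR, analyze ridge regression for this problem under uniform geometric ergodicity,
$$\sup_{x,A}|P^t(x,A)-\pi(A)|\le C\rho^t,\qquad t\ge0. \tag{UGE}$$
Take $C\ge1$ and put $\vartheta=C/(1-\rho)$. For a well specified model at fixed confidence, their main result (Theorem 3.6) bounds the squared error by a multiple of
$$\frac{\vartheta^2}{\lambda T}+\frac{\vartheta^2}{\lambda T^2}+\lambda,\qquad\text{provided }\lambda\text{ is at least of order }\frac{\vartheta}{\sqrt T}. \tag{1}$$
The best choice of the regularization parameter $\lambda$ gives $\vartheta/\sqrt T$. KVR suggest that $\vartheta^2$ might be lowered to $\vartheta$, ask whether the middle term is intrinsic, and leave open the case of systems that are not uniformly ergodic.

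In this paper we determine which processes allow a given learning rate. There is an evident obstruction: nothing can be learned about $f_\star$ on a set that the trajectory never visits. We show that this is the only obstruction that dependence adds to the rate, even for infinite-dimensional models.

### 1.1 Related work

**Learning from Markov trajectories.** Besides KVR, the closest work is Kachaiev, Brogat-Motte, Villa and Rosasco (2026). They obtain fast rates for stationary trajectories, assuming a spectral gap and a contraction condition tied to the kernel. Ziemann and Tu (2022) and Ziemann et al. (2024) showed that mixing need not affect the leading term, under mixing conditions combined with moment comparison conditions on the model. Bresler et al. (2020) prove lower bounds for the worst chain with a given mixing time.

**Kernel methods.** Mourtada and Rosasco (2022) give logarithm-free bounds for i.i.d. data. Pathak et al. (2024) express the minimax risk for a general design through the expected inverse of a regularized empirical covariance. Our aim is a criterion stated in terms of the dynamics alone. We use the log-determinant potential of online regression (Azoury and Warmuth, 2001), and the idea of testing an iterate on delayed data (Agarwal and Duchi, 2013).

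**Hitting times.** Hitting times of large sets characterize mixing times (Oliveira, 2012; Peres and Sousi, 2015) and relaxation times (Hermon, 2023). Proposition 3.9 is a finite-horizon statement in this spirit, for the notion of gap studied by Chatterjee (2025). Its proof uses the standard removal of poorly expanding sets (Kannan et al., 2004) and Cheeger's argument. For finite chains, Chan et al. (2021) relate the estimation of the transition matrix to cover times.

**Concentration inequalities.** Matrix Chernoff bounds for Markov chains assume a spectral gap (Garg et al., 2018; Qiu et al., 2020). Proposition 3.10 needs only hitting probabilities. It adapts the entropy argument for quantum random access codes (Nayak, 1999), the random partitions used for higher-order Cheeger inequalities (Lee et al., 2014), and correlated sampling (Kleinberg and Tardos, 2002).

### 1.2 Summary of contributions and plan of the paper

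- **A logarithm-free bound for every process.** Theorem 3.3 covers all $\lambda>0$, all initial laws, and noise with finite variance.
- **A characterization of the attainable rates.** Theorem 3.6 and Corollary 3.7 give a converse for each process, with universal constants.
- **High-probability bounds.** Theorem 3.4 treats the estimator of KVR without mixing assumptions. Under their hypotheses it removes $\vartheta$ from the error in (1) and lowers the threshold on $\lambda$ to nearly $\vartheta/T$.

Section 2 introduces the missed mass. Section 3 states the results, Section 4 extends them to vector-valued problems, and Section 5 concludes. All proofs are in the appendices.

## 2 Markov processes and missed mass

Let $P$ be a transition kernel on a standard Borel space $\mathcal X$, with invariant probability measure $\pi$. We write $\mathbb P_\mu$ for the law of the process started from $\mu$. The observed trajectory starts from $\mu_0$, and we omit this subscript. Let
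$$\tau_A=\min\{t\ge0:X_t\in A\},\qquad \widehat\pi=\frac1T\sum_{t<T}\delta_{X_t}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Definition 2.1 (Missed mass).** For $n\ge1$, let
$$\psi_\mu(n)=\sup_A\ \pi(A)\,\mathbb P_\mu(\tau_A\ge n).$$
Set $\psi=\max\{\psi_\pi,\psi_{\mu_0}\}$, $\overline\psi=\sup_\mu\psi_\mu$, and
$$\Psi(T)=\frac1T\max\Big\{1,\ \max_{n\le T}n\psi(n)\Big\}.$$

Each $\psi_\mu$ is nonincreasing. For $0<a\le1$, we have $\Psi(T)=O(T^{-a})$ exactly when $\psi(T)=O(T^{-a})$. The bounds in the following examples are proved in Appendix A.

**Example 2.2 (Uniform ergodicity).** Under (UGE), $\overline\psi(n)\le2\vartheta/n$. If $\pi$ is nonatomic and $P(x,\cdot)=\rho\delta_x+(1-\rho)\pi$, so that $C=1$, then also $\psi_\pi(n)\ge\frac18\min\{1,\vartheta/n\}$.

**Example 2.3 (Spectral gap).** If $P$ has norm $\rho<1$ on the centered functions in $L^2(\pi)$, then $\psi_\pi(n)\le2/((1-\rho)n)$. No convergence in total variation is needed.

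**Example 2.4 (Slow mixing).** Let $\alpha(s)=\sup_{A,A'}|\mathbb P_\pi(X_0\in A,X_s\in A')-\pi(A)\pi(A')|$. Then $\psi_\pi(n)\le s/n+\alpha(s)$ for every integer $s\ge1$.

**Example 2.5 (Two wells).** Split $\mathcal X$ into two halves of measure $1/2$. With probability $1/\vartheta$ the next state is drawn from $\pi$, and otherwise from $\pi$ conditioned on the current half. Then $\overline\psi(n)\le8/n+2e^{-n/(20\vartheta)}$.

## 3 Learning dynamical systems with scalar-valued states

### 3.1 Setting

Let $(X_t)$ be Markov with respect to a filtration $(\mathcal F_t)$. Along with $X_t$ we observe a real $\mathcal F_{t+1}$-measurable response
$$Y_{t+1}=f_\star(X_t)+\xi_t,\qquad\mathbb E[\xi_t\mid\mathcal F_t]=0.$$
The noise may drive the dynamics. In particular, the setting of KVR is $\mathcal X=\mathbb R$ and $Y_{t+1}=X_{t+1}$. The error of an estimate $f$ is $\mathcal E(f,f_\star)=\|f-f_\star\|_{L^2(\pi)}^2$. Let $\Phi$ be a measurable map from $\mathcal X$ to a separable Hilbert space $\mathcal H$.

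**Assumption 3.1 (Well specified model).** We have $\|\Phi(x)\|\le\kappa$, $f_\star(x)=\langle w_\star,\Phi(x)\rangle$ and $|f_\star(x)|\le R$ for all $x$. Moreover $\mathbb E[\xi_t^2\mid\mathcal F_t]\le\sigma^2$.

**Assumption 3.2 (Moment condition).** For all $m\ge2$, $\mathbb E[|\xi_t|^m\mid\mathcal F_t]\le\frac{m!}2\sigma^2M^{m-2}$.

Both follow from the hypotheses of KVR. The second is used only for the high-probability bounds.

### 3.2 Least squares estimator

Write $\Phi_t=\Phi(X_t)$ and
$$\Sigma=\int\Phi\otimes\Phi\,d\pi,\quad\widehat\Sigma=\int\Phi\otimes\Phi\,d\widehat\pi,\quad\Sigma_\lambda=\Sigma+\lambda I,\quad\widehat\Sigma_\lambda=\widehat\Sigma+\lambda I.$$
The recursive least squares algorithm described by KVR produces the iterates
$$w_t=\arg\min_w\ \sum_{u<t}\big(Y_{u+1}-\langle w,\Phi_u\rangle\big)^2+\lambda T\|w\|^2.$$
Their estimator is the last iterate, $\widehat f_\lambda=\langle w_T,\Phi\rangle$. We also use $\overline f_\lambda$, obtained by clipping each function $\langle w_t,\Phi\rangle$ to $[-R,R]$ and averaging over $T/2<t\le T$.

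### 3.3 Learning guarantees

**Theorem 3.3 (Rates for arbitrary Markov processes).** Let Assumption 3.1 hold and put $d_\lambda=\mathbb E\log\det(I+\widehat\Sigma/\lambda)\le\kappa^2/\lambda$. For all $T\ge1$ and $\lambda>0$,
$$\mathbb E\,\mathcal E(\overline f_\lambda,f_\star)\lesssim\Big(1+\frac{\kappa^2\Psi(T)}\lambda\Big)\Big(\lambda\|w_\star\|^2+\frac{\sigma^2d_\lambda}T\Big)+R^2\Psi(T).$$
In particular, if $\|w_\star\|\le B$, then $R=\kappa B$ and $\lambda=\kappa^2\Psi(T)+\sigma\kappa/(B\sqrt T)$ give
$$\mathbb E\,\mathcal E(\overline f_\lambda,f_\star)\lesssim\frac{\sigma\kappa B}{\sqrt T}+\kappa^2B^2\,\Psi(T). \tag{2}$$

Under (UGE), the last term is of order at most $\kappa^2B^2\vartheta/T$. Thus (2) is informative once $T\gg\vartheta$, whereas (1) needs $T\gg\vartheta^2$.

For a stationary start, concavity gives $d_\lambda\le\log\det(I+\Sigma/\lambda)$. If $\operatorname{Tr}(\Sigma_\lambda^{-1}\Sigma)=O(\lambda^{-p})$ with $0<p\le1$, then $d_\lambda=O(\lambda^{-p})$. The fast rate $T^{-1/(1+p)}$ then holds whenever $\psi$ decays at that rate.

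The next result concerns the last iterate. It loses logarithms, but involves $\psi$ at a single time scale instead of the envelope $\Psi$.

**Theorem 3.4 (High-probability bounds).** There is a universal $c_0\ge1$ with the following property. Let Assumptions 3.1 and 3.2 hold, let $\delta\in(0,1)$, and put $L_\delta=\log(4/\delta)$. Suppose that $n\ge1$ and $\varepsilon\in(0,1/8]$ satisfy
$$\psi_\pi(n)\le\varepsilon,\qquad T\ge c_0\,nL_\delta\log(1/\varepsilon),$$
and set $\lambda_0=\kappa^2\varepsilon\log(1/\varepsilon)$. For each $\lambda>0$ and $\mathcal N>0$,
$$\mathcal E(\widehat f_\lambda,f_\star)\lesssim\Big(1+\frac{\lambda_0}\lambda\Big)^2\Big(\lambda^2\|\Sigma_\lambda^{-1/2}w_\star\|^2+\frac{\sigma^2\mathcal NL_\delta}T+\frac{\kappa^2M^2L_\delta^2}{\lambda T^2}\Big) \tag{3}$$
outside an event of probability at most
$$\delta+18\psi(n)+\mathbb P\big(\operatorname{Tr}(\Sigma_\lambda^{-1}\widehat\Sigma)>\mathcal N\big).$$
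The term $18\psi(n)$ can be omitted if $\overline\psi(n)\le1/8$.

The last probability vanishes for $\mathcal N=\kappa^2/\lambda$. This gives a direct comparison with (1).

**Corollary 3.5 (Uniformly ergodic systems).** Let (UGE) and Assumptions 3.1 and 3.2 hold. Put $v=\vartheta L_\delta/T$ and $\lambda_0=\kappa^2\min\{1,v\log^2(e+1/v)\}$. For each $\lambda>0$, with probability at least $1-\delta$,
$$\mathcal E(\widehat f_\lambda,f_\star)\lesssim\Big(1+\frac{\lambda_0}\lambda\Big)^2\Big(\lambda\|w_\star\|^2+\frac{\kappa^2\sigma^2L_\delta}{\lambda T}+\frac{\kappa^2M^2L_\delta^2}{\lambda T^2}\Big).$$

Since $\lambda_0\lesssim\kappa^2\sqrt v$, the prefactor is bounded for every $\lambda$ admitted by KVR. The remaining terms already appear in their Propositions 3.7 and 3.8. Hence all their terms containing $\vartheta$, including the boundary term, can be deleted.

We add two comments on Theorem 3.4.

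**Fast rates.** For a stationary start, Markov's inequality allows $\mathcal N=\operatorname{Tr}(\Sigma_\lambda^{-1}\Sigma)/\delta$. If $w_\star$ is in the range of $\Sigma^{r-1/2}$ with $r\in[1/2,1]$, the first term in (3) is $O(\lambda^{2r})$. With Example 2.3, this gives at fixed confidence the rate $T^{-2r/(2r+p)}$ of Kachaiev, Brogat-Motte, Villa and Rosasco (2026), without their contraction assumption.

**Metastable systems.** In Example 2.5, take $n$ of order $T/(L_\delta\log T)$. Once $T$ exceeds a large multiple of $\vartheta L_\delta\log^2T$, we get $\lambda_0\lesssim\kappa^2L_\delta\log^2T/T$. From then on, the relaxation time does not enter the bound at all.

### 3.4 Lower bounds

Fix $P,\pi,\mu_0$, and let the $\xi_t$ be independent $N(0,\sigma^2)$ variables, independent of $(X_t)$. Then $(X_t,Y_t)$ is itself a Markov system, and the task is to predict its second coordinate. Define
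$$\mathfrak R(T)=\max_{\mu\in\{\pi,\mu_0\}}\ \sup_{\|\Phi\|\le\kappa}\ \inf_{\widehat f}\ \sup_{\|w_\star\|\le B}\mathbb E_\mu\,\mathcal E(\widehat f,f_\star).$$
The infimum is over all estimators, which may know $P$, $\pi$, $\mu$ and $\Phi$.

**Theorem 3.6 (Lower bound for each process).** If $\pi$ is nonatomic, then
$$\mathfrak R(T)\gtrsim\min\Big\{\kappa^2B^2,\frac{\sigma\kappa B}{\sqrt T}\Big\}+\kappa^2B^2\psi(T).$$

**Corollary 3.7 (Characterization of rates).** If $\pi$ is nonatomic, then for every $T$,
$$\max_{n\le T}n\,\mathfrak R(n)\ \asymp\ \min\{\kappa^2B^2T,\ \sigma\kappa B\sqrt T\}+\kappa^2B^2\max_{n\le T}n\,\psi(n).$$
Hence, for $0<a\le1/2$, we have $\mathfrak R(T)=O(T^{-a})$ if and only if $\psi(T)=O(T^{-a})$. When $\sigma=0$, this holds for all $0<a\le1$.

The missed mass is also an obstruction for every fixed system in the exact setting of KVR.

**Proposition 3.8.** Let $\mathcal X=\mathbb R$, $Y_{t+1}=X_{t+1}$ and $|f_\star|\le R$. For all $T$ and $\lambda$,
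$$\sup_\Phi\mathbb E\,\mathcal E(\widehat f_\lambda,f_\star)\ge\tfrac12\|f_\star\|_{L^2(\pi)}^2\,\psi_{\mu_0}(T),$$
where the supremum is over maps $\Phi:\mathcal X\to\mathbb R^2$ with $\|\Phi\|^2\le5R^2$ that are well specified with $w_\star=(1,1)$.

### 3.5 Relaxation and covariance estimates

The upper bounds rest on two facts about Markov processes. To state the first, let $\pi(D)>0$ and let $\widetilde X_0,\widetilde X_1,\dots$ be the states at the successive visits to $D$. By Poincaré recurrence, after removing a null set from $D$, this *induced process* is a Markov process on $D$. We denote its kernel by $P_D$. It has the invariant measure $\pi_D=\pi(\cdot\mid D)$.

**Proposition 3.9 (Relaxation outside a small set).** Let $s\ge1$ be an integer such that $n\psi_\pi(n)\le s$ for all $n\le T$, and suppose $\varepsilon=s/T\le1/64$. There are a set $D$ with $\pi(D^c)\le16\varepsilon$ and an integer $r\asymp s$ such that
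$$\Big\|\sum_{i<n}P_D^if\Big\|_{L^2(\pi_D)}\le r\|f\|_{L^2(\pi_D)}$$
for all $n$ and all centered Hilbert-space-valued $f\in L^2(\pi_D)$.

**Proposition 3.10 (Covariance lower bound).** If $\varepsilon\in(0,1/2]$, $\psi_\pi(n)\le\varepsilon$ and $T\ge2^{13}n\log(1/\varepsilon)$, then
$$\mathbb E_\pi\sup_{\|w\|\le1}\big\langle w,(\Sigma-2^{14}\widehat\Sigma)w\big\rangle\lesssim\kappa^2\varepsilon\log(1/\varepsilon).$$

Theorem 3.4 follows from the second proposition. A bound uniform over $w$ must lose a logarithm, as coupon collecting with one-hot features shows. To prove Theorem 3.3 we therefore follow only the current error vector, and use the first proposition to show that the next stretch of data reduces it.

## 4 Vector-valued states and Koopman operators

Theorems 3.3 and 3.4 hold for responses in a separable Hilbert space $\mathcal Y$ and $f_\star=W_\star^*\Phi$. One replaces $\|w_\star\|$ by the Hilbert–Schmidt norm of $W_\star$, and clipping by projection onto the ball of radius $R$. In the proofs, coefficient vectors then lie in $\mathcal H\otimes\mathcal Y$, each operator $A$ on $\mathcal H$ acts as $A\otimes I$, and $\Phi_t\xi_t$ becomes $\Phi_t\otimes\xi_t$. Nothing else changes.

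This covers vector-valued states, and higher-order systems through their lifted process. With $Y_{t+1}=\Phi(X_{t+1})$, Theorem 3.4 bounds $\|\Sigma^{1/2}(\widehat W_\lambda-W_\star)\|_{\rm HS}^2$, which dominates the Koopman operator error considered by KVR.

## 5 Conclusions

For bounded feature maps, the rates attainable from one trajectory are determined by the probabilities of missing sets. Some limitations remain. The logarithm-free bound is in expectation and for the averaged iterates; for the last iterate we obtain the optimal threshold only up to logarithms. Corollary 3.7 identifies the running maximum of $n\mathfrak R(n)$, not each of its values. Finally, our universal constants are large.

## A Examples: proofs

Fix a set $A$ with $p=\pi(A)>0$.

**Example 2.2.** The function $g=\sum_{t\ge0}(P^t\mathbf 1_A-p)$ satisfies $|g|\le\vartheta$, and $Pg=g+p$ outside $A$. Optional stopping gives
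$$p\,\mathbb E_x\tau_A\le\sup g-\inf g\le2\vartheta, \tag{4}$$
and Markov's inequality proves the upper bound. For the second kernel, $\mathbb P_\pi(\tau_A\ge n)=(1-p)(1-p/\vartheta)^{n-1}$. Take $p=\frac12\min\{1,\vartheta/n\}$.

**Example 2.3.** The variance of $n^{-1}\sum_{t<n}\mathbf 1_A(X_t)$ is at most $2p/((1-\rho)n)$ and at least $p^2\,\mathbb P_\pi(\tau_A\ge n)$.

**Example 2.4.** Let $q_j$ be the probability that $X_0,X_s,\dots,X_{(j-1)s}$ avoid $A$. The Markov property gives $q_{j+1}\le(1-p)q_j+\alpha(s)$. Hence $pq_j\le p(1-p)^j+\alpha(s)\le1/j+\alpha(s)$. Take $j=\lceil n/s\rceil$.

**Example 2.5.** For $t\ge1$ we have $|P^t\mathbf 1_A-p|\le p(1-1/\vartheta)^t$. The first inequality in (4) gives $\mathbb E_x\tau_A\le h:=1/p+2\vartheta$. Restarting every $\lceil2h\rceil\le3h$ steps,
$$\mathbb P_x(\tau_A\ge n)\le2e^{-n/(5h)}\le2e^{-np/10}+2e^{-n/(20\vartheta)}.$$
Multiply by $p$ and maximize.

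## B Relaxation of the induced process

We prove Proposition 3.9. The process is stationary throughout. Let $U$ be independent of it and uniform on $\{0,\dots,2s-1\}$. Let $Q$ be the symmetrized law of $(X_0,X_U)$, and put $\beta=2^{-13}$.

**Step 1: expansion.** We claim that
$$Q(A\times A^c)>\beta\,\pi(A)\qquad\text{if }16\varepsilon\le p:=\pi(A)\le3/4. \tag{5}$$
Let $\varphi(t)=\frac12\mathbb E|\mathbf 1_A(X_t)-\mathbf 1_A(X_0)|$. By stationarity, this equals both $\mathbb P(X_0\in A,X_t\notin A)$ and $\mathbb P(X_0\notin A,X_t\in A)$. Put $\varphi^*=\max_{t\le s}\varphi(t)$. Averaging the triangle inequality $\varphi(t)\le\varphi(u)+\varphi(u+t)$ over $u<s$ gives $\varphi^*\le4Q(A\times A^c)$. It therefore suffices to show $\varphi^*\ge p/1120$, and we may assume $\varphi^*\le p/4$.

Let $Z_t=s^{-1}\sum_{u<s}\mathbf 1_A(X_{t+u})$ and $A'=\{x:\mathbb E_xZ_0\ge1/2\}$. Since $\mathbb E[\mathbf 1_A(X_0)(1-Z_0)]\le\varphi^*$, we have $\pi(A')\ge p/2$. For $n=\lceil16s/p\rceil\le T$, the hypothesis gives $\mathbb P(\tau_{A'}\ge n)\le1/8$. Hence $\mathbb P(X_0\notin A,\tau_{A'}<n)\ge1/8$. By the strong Markov property,
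$$\mathbb E\Big[\mathbf 1_{A^c}(X_0)\max_{t<n}Z_t\Big]\ge\frac1{16}.$$
Put $k=\lceil n/s\rceil\le17/p$. A window of length $s$ is covered by two consecutive blocks $[is,(i+1)s)$, so
$$\max_{t<n}Z_t\le2Z_0+2\sum_{i<k}|Z_{(i+1)s}-Z_{is}|.$$
Thus $1/16\le(2+4k)\varphi^*\le70\varphi^*/p$, which proves (5).

**Step 2: removal of a small set.** Start with $N_0=\emptyset$. Given $N_k$, call $A\subset N_k^c$ removable if $\pi(A)\le1/2$ and $Q(A\times(N_k^c\setminus A))<\beta\pi(A)$. If there is no such set, stop. Otherwise add to $N_k$ a removable set whose measure is at least half the supremum over removable sets.

By induction, $Q(N_k\times N_k^c)\le\beta\pi(N_k)$ and $\pi(N_k)<16\varepsilon$. Indeed, the first inequality is preserved by each addition. The new set has measure at most $3/4$, so (5) forces the second.

Let $D$ be the complement of $\bigcup_kN_k$. Then $\pi(D^c)\le16\varepsilon$ and
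$$Q(A\times(D\setminus A))\ge\beta\pi(A)\qquad\text{for }A\subset D,\ \pi(A)\le1/2. \tag{6}$$
To see this, note that a set violating (6) would be removable for all large $k$. This is impossible, because the construction either stops or adds sets whose measures tend to zero.

**Step 3: Cheeger's argument.** Let $g\in L^2(\pi_D)$ be real and centered, with median $m$. Let $h$ be either $(g-m)_+$ or $(g-m)_-$. Applying (6) to the level sets of $h^2$, and then Cauchy–Schwarz,
$$2\beta\int_Dh^2d\pi\le\int_{D^2}|h(x)^2-h(y)^2|\,dQ\le2\Big(\int_Dh^2d\pi\Big)^{1/2}\Big(\int_{D^2}(h(x)-h(y))^2dQ\Big)^{1/2}.$$
Summing over the two choices of $h$ gives $\beta^2\int_D(g-m)^2d\pi\le\int_{D^2}(g(x)-g(y))^2dQ$. If $X_0$ and $X_U$ lie in $D$, then $X_U=\widetilde X_k$ for some $k<2s$. With norms in $L^2(\pi_D)$, we obtain
$$\beta^2\|g\|^2\le\mathbb E_{\pi_D}\max_{k<2s}\big(g(\widetilde X_k)-g(\widetilde X_0)\big)^2.$$

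**Step 4: conclusion.** Put $q=(I-P_D)g$. The process $g(\widetilde X_k)-g(\widetilde X_0)+\sum_{i<k}q(\widetilde X_i)$ is a martingale. Its increments have variance $\|g\|^2-\|P_Dg\|^2\le2\|g\|\|q\|$. Doob's inequality now gives
$$\beta^2\|g\|^2\le32s\|g\|\|q\|+8s^2\|q\|^2,$$
so $\|g\|\le40\beta^{-2}s\|q\|$. For $g=\sum_{i<n}P_D^if$ we have $q=f-P_D^nf$. This proves the claim with $r=80\beta^{-2}s$. The Hilbert-space-valued case follows by summing over coordinates. ∎

## C The covariance lower bound

We prove Proposition 3.10. We first record a repetition lemma, valid for any process.

**Lemma C.1.** Let $\Gamma\subset\mathcal X^m$ satisfy $\mathbb P_\pi((X_0,\dots,X_{m-1})\in\Gamma)\ge2p>0$. Let $N$ be the largest number of disjoint segments of $X_0,\dots,X_{2mk-1}$ that belong to $\Gamma$. Then
$$\mathbb P_\pi(N<pk/4)\le e^{-pk/16}+2\psi_\pi(m)/p.$$
If $\overline\psi(m)\le p/2$, then $\mathbb P_\mu(N<pk/4)\le e^{-pk/16}$ for every $\mu$.

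*Proof.* The set $G=\{x:\mathbb P_x(\Gamma)\ge p\}$ has $\pi(G)\ge p$. Split time into $k$ rounds of length $2m$. Let $I_i$ indicate a visit to $G$ in the first half of round $i$. Let $J_i\le I_i$ indicate that, in addition, the segment starting at the first such visit belongs to $\Gamma$. Then $N\ge\sum J_i$.

By the strong Markov property, $2^{-J_i}e^{pI_i/2}$ has conditional mean at most one given the earlier rounds. Hence
$$\mathbb P\Big(\sum I_i\ge k/2,\ \sum J_i<pk/4\Big)\le e^{-(1-\log2)pk/4}\le e^{-pk/16}.$$
Under $\mathbb P_\pi$, Markov's inequality bounds the probability of $\sum I_i<k/2$ by $2\psi_\pi(m)/p$. In the second case, each $J_i$ has conditional mean at least $p/2$. Then $\mathbb E2^{-\sum J_i}\le e^{-pk/4}$, which gives the bound directly. ∎

For the rest of this appendix, the process is stationary and the hypotheses of Proposition 3.10 hold. We may assume $\kappa=1$, and $\varepsilon\le2^{-15}$ since the supremum to be bounded is at most one.

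### C.1 Occupation of a fixed set

For $\pi(A)>0$, let $g_A(x)=\sum_{t<n}P^t(x,A)$ and $S_A=\{g_A>4n\pi(A)\}$. The strong Markov property gives
$$2n\pi(A)=\mathbb E\sum_{t<2n}\mathbf 1_A(X_t)\ge4n\pi(A)\,\mathbb P(\tau_{S_A}<n).$$
Thus $S_A$ is missed with probability at least $1/2$, and $\pi(S_A)\le2\varepsilon$.

Let $h=\lceil2^{15}\varepsilon n\rceil\le n$, and let $U$ be independent of the process and uniform on $\{0,\dots,h-1\}$. Separating the case $X_0\in S_A$ gives, for every $A$,
$$\mathbb P(X_0\in A,X_U\in A)\le2\varepsilon+\frac{4n}h\pi(A)^2. \tag{7}$$

**Lemma C.2.** If $\pi(A)\ge4\varepsilon$, then $\mathbb P(\widehat\pi(A)<2^{-13}\pi(A))\le257\varepsilon$.

*Proof.* Let $Z=\sum_{t<n}\mathbf 1_{A\setminus S_A}(X_t)$. Then $\mathbb EZ\ge n\pi(A)/2$ and
$$\mathbb EZ^2\le2\sum_{t<n}\mathbb E[\mathbf 1_{A\setminus S_A}(X_t)g_A(X_t)]\le8n\pi(A)\,\mathbb EZ\le16(\mathbb EZ)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(Z\ge n\pi(A)/4)\ge1/64$. Apply Lemma C.1 with $m=n$, $p=1/128$ and $k=\lfloor T/(2n)\rfloor\ge T/(4n)\ge2^{11}\log(1/\varepsilon)$. ∎

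### C.2 A local Poincaré inequality

**Lemma C.3.** Let $F$ map $\mathcal X$ measurably into the unit ball of a finite-dimensional Euclidean space. Let $B(x,z)=\{y:\|F(y)-F(x)\|\le z\}$, and let $r(x)$ be the least $z\ge0$ with $\pi(B(x,z))\ge4\varepsilon$. Then
$$\int r^2d\pi\le64\log(1/\varepsilon)\,\mathbb E\|F(X_U)-F(X_0)\|^2+768\varepsilon.$$

*Proof.* Put $L=\sqrt{8\log(1/\varepsilon)}$, $\Delta=\|F(X_U)-F(X_0)\|$ and $E_z=\{r>z\}$. We claim that, for $z>0$,
$$\pi(E_{2z})\le\mathbb P(L\Delta>z)+\tfrac18\pi(E_z)+96\varepsilon. \tag{8}$$
Since $r\le2$, integrating (8) against $2z\,dz$ on $(0,1)$ proves the lemma. To prove (8), we may assume $p:=\pi(E_z)>96\varepsilon$.

Let $R_x$ be the region under the graph of the Gaussian density with mean $F(x)$ and covariance $(z/L)^2I$. All these regions lie in a common region of finite volume. Draw independent uniform points from it, and label $x$ by the index of the first point falling in $R_x$. Two states receive the same label with probability
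$$q(x,y)=\frac{|R_x\cap R_y|}{2-|R_x\cap R_y|},\qquad|R_x\cap R_y|=\mathbb P\Big(|N(0,1)|\ge\frac{L\|F(x)-F(y)\|}{2z}\Big).$$
Therefore $q\ge1/3$ when $\|F(x)-F(y)\|\le z/L$, and $q\le e^{-L^2/8}=\varepsilon$ when $\|F(x)-F(y)\|>z$. In particular, $\int q(x,y)\,\pi(dy)\le5\varepsilon$ for $x\in E_z$.

Keep each label independently with probability $\alpha=96\varepsilon/p$. Let $A$ be the set of points of $E_z$ whose label is kept. Then
$$\mathbb E\,\pi(A)^2\le5\varepsilon\alpha p+\alpha^2p^2=101\varepsilon\alpha p.$$
Averaging (7) over $A$ gives
$$\mathbb P(X_0,X_U\in E_z,\ L\Delta\le z)\le\frac3\alpha\Big(2\varepsilon+\frac{404\,n\varepsilon\alpha p}h\Big)\le\frac p8.$$
Finally, if $X_0\in E_{2z}$ and $L\Delta\le z$, then $B(X_U,z)\subset B(X_0,2z)$, so both states lie in $E_z$. This proves (8). ∎

### C.3 An entropy estimate

Let $\Theta$ be a positive semidefinite matrix of trace at most one that depends on $X_0,\dots,X_{T-1}$. Define
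$$\Theta_j(x)=\mathbb E[\Theta\mid X_j=x],\qquad\overline\Theta=\frac1T\sum_{j<T}\Theta_j,\qquad F=(\overline\Theta+\varepsilon I)^{1/2}-\varepsilon^{1/2}I.$$
Note that $\|F\|_{\rm HS}^2\le\operatorname{Tr}\overline\Theta\le1$.

**Lemma C.4.** Let $\ell=\log(1+1/\varepsilon)$. For $0\le t<T$,
$$\mathbb E\|F(X_t)-F(X_0)\|_{\rm HS}^2\le4t(\ell+1)/T.$$

*Proof.* Put $\mathsf h(A,A')=\|(A+\varepsilon I)^{1/2}-(A'+\varepsilon I)^{1/2}\|_{\rm HS}^2$. The map $(A,A')\mapsto\operatorname{Tr}(A^{1/2}A'^{1/2})$ is jointly concave on positive matrices (Lieb, 1973), so $\mathsf h$ is jointly convex.

Let $\phi(u)=(u+\varepsilon)\log(1+u/\varepsilon)-u$. Then $0\le\phi(u)\le\ell u$ on $[0,1]$. Apply the inequality $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$ to each pair of eigenvalues of $A+\varepsilon I$ and $A'+\varepsilon I$. Summing with the squared inner products of the eigenvectors as weights gives
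$$\mathsf h(A,A')\le\operatorname{Tr}\big[\phi(A)-\phi(A')-\phi'(A')(A-A')\big].$$

Take $A=M_{j+t}$ and $A'=M_j$, where $M_j=\mathbb E[\Theta\mid X_0,\dots,X_j]$. The last term has mean zero. The others telescope along each residue class modulo $t$, so
$$\sum_{j<T-t}\mathbb E\,\mathsf h(M_{j+t},M_j)\le t\ell.$$

Conditioning on $(X_j,X_{j+t})$ turns $M_{j+t}$ into $\Theta_{j,t}:=\mathbb E[\Theta\mid X_j,X_{j+t}]$. By the Markov property, it turns $M_j$ into $\Theta_j(X_j)$. Jensen's inequality gives
$$\sum_{j<T-t}\mathbb E\,\mathsf h(\Theta_{j,t},\Theta_j(X_j))\le t\ell.$$
The reversed sequence is also Markov, so the same bound holds with $\Theta_{j+t}(X_{j+t})$ in place of $\Theta_j(X_j)$. By the triangle inequality and stationarity,
$$\sum_{j<T-t}\mathbb E\,\mathsf h(\Theta_j(X_0),\Theta_{j+t}(X_t))\le4t\ell.$$
Extend this sum to all $j<T$, reading $j+t$ modulo $T$. Each of the $t$ new terms is at most $4$. Joint convexity completes the proof. ∎

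### C.4 Proof of Proposition 3.10

By projecting $\Phi$ and using monotone convergence, we may assume that $\mathcal H$ is finite dimensional. If $\Sigma-2^{14}\widehat\Sigma$ has a positive eigenvalue, let $\Theta$ be the projection onto its top eigenspace, normalized to have trace one. Otherwise let $\Theta=0$. We must bound $\mathbb E\operatorname{Tr}[\Theta(\Sigma-2^{14}\widehat\Sigma)]$.

Use the map $F$ above in Lemma C.3. Since $U\le2^{15}\varepsilon n$ and $T\ge2^{13}n\log(1/\varepsilon)$, Lemma C.4 gives
$$\int r^2d\pi\le2^{10}\varepsilon(\ell+1)+768\varepsilon. \tag{9}$$

Fix $x$, and put $v=\Phi(x)$ and $A=B(x,r(x))$. By the definition of $\overline\Theta$, we have $\mathbb E[\Theta\,\widehat\pi(A)]=\int_A\overline\Theta\,d\pi$. Since $0\le\langle v,\Theta v\rangle\le1$, Lemma C.2 yields
$$\mathbb E\langle v,\Theta v\rangle\le257\varepsilon+\frac{2^{13}}{\pi(A)}\int_A\langle v,\overline\Theta(y)v\rangle\,\pi(dy).$$
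For $y\in A$,
$$\langle v,\overline\Theta(y)v\rangle\le\|(\overline\Theta(y)+\varepsilon I)^{1/2}v\|^2\le2\langle v,\overline\Theta(x)v\rangle+2\varepsilon+2r(x)^2.$$
Integrate over $x$, and use $\int\langle\Phi,\overline\Theta\Phi\rangle\,d\pi=\mathbb E\operatorname{Tr}(\Theta\widehat\Sigma)$. This gives
$$\mathbb E\operatorname{Tr}[\Theta(\Sigma-2^{14}\widehat\Sigma)]\le257\varepsilon+2^{14}\Big(\varepsilon+\int r^2d\pi\Big),$$
and (9) concludes the proof. ∎

## D Learning guarantees: proofs

We write $\|v\|_A^2=\langle v,Av\rangle$ for a positive operator $A$.

### D.1 Proof of Theorem 3.3

Rescale so that $\kappa=1$. Put $s=\lceil T\Psi(T)\rceil$, $\varepsilon=s/T\le2\Psi(T)$ and $a=\lambda T$. A clipped function has error at most $4R^2$, so we may assume that $\varepsilon$ is below a small universal constant. Take $D$ and $r$ from Proposition 3.9, and set
$$\Sigma_D=\int\Phi\otimes\Phi\,d\pi_D,\qquad j=\lceil2\log_2(1/\varepsilon)\rceil,\qquad b=2jr,\qquad W=2rI+b\Sigma_D.$$
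Write $H_n=\sum_{k<n}\Phi(\widetilde X_k)\otimes\Phi(\widetilde X_k)$.

Proposition 3.9 has two consequences. First, expanding the square gives, for Hilbert-space-valued $f$,
$$\mathbb E_{\pi_D}\Big\|\sum_{k<n}\big(f(\widetilde X_k)-\pi_Df\big)\Big\|^2\le2nr\int\|f\|^2d\pi_D. \tag{10}$$
Second, the kernel $K=\big((2r)^{-1}\sum_{i<2r}P_D^i\big)^j$ has norm at most $2^{-j}\le\varepsilon^2$ on centered functions. It advances the induced process by an independent random number $J<b$ of steps.

**Step 1: progress on a fixed vector.** We show that there is $D_0\subset D$ with $\pi(D_0^c)\lesssim\varepsilon$ such that, for all $x\in D_0$ and $e\in\mathcal H$,
$$\mathbb E_x\min_v\big\{\|v\|_{H_{2b}}^2+4\|v-e\|_W^2\big\}\ge\frac b2\|e\|_{\Sigma_D}^2-b\varepsilon\|e\|^2. \tag{11}$$
Let $G=H_b-\frac14H_bW^{-1}H_b$. For every $v$,
$$\|v\|_{H_b}^2+4\|v-e\|_W^2\ge\|e\|_{H_b}^2+2\langle v-e,H_be\rangle+4\|v-e\|_W^2\ge\langle e,Ge\rangle. \tag{12}$$
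Applying (10) to $f=\langle\Phi,e\rangle W^{-1/2}\Phi$ gives
$$\mathbb E_{\pi_D}\|W^{-1/2}H_be\|^2\le b^2\|W^{-1/2}\Sigma_De\|^2+b\|e\|_{\Sigma_D}^2\le2b\|e\|_{\Sigma_D}^2.$$
Thus the function $g(x)=\mathbb E_xG$ satisfies $\pi_Dg\succeq\frac b2\Sigma_D$. Also $\|g\|_{\rm HS}\le b+b^2/(8r)\le2bj$. Define
$$D_0=\{x\in D:\|Kg(x)-\pi_Dg\|_{\rm HS}\le b\varepsilon\}.$$
By Chebyshev's inequality, $\pi_D(D\setminus D_0)\le(2j\varepsilon)^2\lesssim\varepsilon$. Now apply (12) to the segment $\widetilde X_J,\dots,\widetilde X_{J+b-1}$, which lies within the first $2b$ states. This bounds the left side of (11) below by $\langle e,Kg(x)e\rangle$, and (11) follows.

**Step 2: most times are good.** Let $V_t=aI+\sum_{u<t}\Phi_u\otimes\Phi_u$ and $\Lambda=4+12r/a\lesssim1+\varepsilon/\lambda$. Call a time $t\in(T/2,T]$ *good* if $X_t\in D_0$ and $4W\preceq\Lambda V_t$. This event belongs to $\mathcal F_t$. We show that the expected number of other times in $(T/2,T]$ is $\lesssim\varepsilon T$.

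Put $m=\lceil8j^2r/\sqrt\varepsilon\rceil\ge b$ and $n_0=\lfloor T/4\rfloor$. Since $r\lesssim\varepsilon T$ and $\varepsilon$ is small, we have $2m+b\le n_0/2$. By (10),
$$\mathbb P_{\pi_D}\big(\|H_m/m-\Sigma_D\|_{\rm HS}>r/b\big)\le\sqrt\varepsilon.$$
Consider the induced segments of length $m$ starting at $0$ and at $m+J$. By the norm bound on $K$, both deviate in this way with probability at most $\varepsilon+\varepsilon^2$. If one of them does not, then $b\Sigma_D\preceq H_{2m+b}+rI$.

Under $\mathbb P_\pi$, except with probability $48\varepsilon$, we have $X_0\in D$ and at least half of the first $n_0$ states lie in $D$. Hence the event
$$E=\Big\{b\Sigma_D\preceq rI+\sum_{u<n_0}\Phi_u\otimes\Phi_u\Big\}$$
satisfies $\mathbb P_\pi(E^c)\le50\varepsilon$.

Let $\Xi=\mathbf 1_{E^c}+T^{-1}\sum_{u\le T}\mathbf 1_{D_0^c}(X_u)$. Then $\mathbb E_\pi\Xi\le c\varepsilon$ for a universal $c$, so the set $\{x:\mathbb E_x\Xi\le2c\varepsilon\}$ has measure at least $1/2$. Starting from $\mu_0$, it is visited before time $n_0$ except with probability $2\psi(n_0)\lesssim\varepsilon$. If $E$ holds for the trajectory shifted to that visit, then $4W\preceq\Lambda V_t$ for all $t>T/2$. The strong Markov property proves the claim.

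**Step 3: total progress.** For the analysis only, continue the trajectory beyond time $T$ and set $\xi_u=0$ for $u\ge T$. Define
$$S_t=-aw_\star+\sum_{u<t}\Phi_u\xi_u,\qquad N_u=V_u^{-1}-V_{u+1}^{-1}\succeq0,\qquad\ell_u=\sigma^2\|\Phi_u\|^2_{V_{u+1}^{-1}}\mathbf 1_{u<T}.$$
For $t\le T$, the error is $e_t:=w_t-w_\star=V_t^{-1}S_t$. The determinant formula for rank-one updates and $x/(1+x)\le\log(1+x)$ give $\sum_u\mathbb E\ell_u\le\sigma^2d_\lambda$.

Since $V_{u+1}$ is $\mathcal F_u$-measurable, any adapted sequence with $Z_{u+1}=Z_u+\Phi_u\xi_u$ satisfies
$$\mathbb E\big[\|Z_{u+1}\|^2_{V_{u+1}^{-1}}\mid\mathcal F_u\big]\le\|Z_u\|^2_{V_u^{-1}}-\|Z_u\|_{N_u}^2+\ell_u. \tag{13}$$
Put $\mathcal U=a\|w_\star\|^2+2\sigma^2d_\lambda$. Summing (13) with $Z=S$ gives
$$\sum_{u\ge0}\mathbb E\big(\|S_u\|_{N_u}^2+\ell_u\big)\le\mathcal U,\qquad a\,\mathbb E\|e_t\|^2\le\mathcal U. \tag{14}$$

For a good $t$, let $[t,t')$ be the shortest time interval containing $2b$ visits to $D$. It is almost surely finite. Define
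$$\mathcal Q_t=\min_v\Big\{\sum_{t\le u<t'}\langle v,\Phi_u\rangle^2+\|v-e_t\|_{V_t}^2\Big\}=\sum_{t\le u<t'}\|S_t\|_{N_u}^2,$$
where the minimum is attained at $v=V_{t'}^{-1}S_t$. Write $S_t=S_u-(S_u-S_t)$, and sum (13) for $Z_u=S_u-S_t$ from $t$ up to the stopping time $t'$. This gives
$$\mathbb E[\mathcal Q_t\mid\mathcal F_t]\le2\,\mathbb E\Big[\sum_{t\le u<t'}\big(\|S_u\|_{N_u}^2+\ell_u\big)\,\Big|\,\mathcal F_t\Big].$$
Each $u$ lies in at most $2b$ of the intervals $[t,t')$. By (14),
$$\mathbb E\sum_{t\text{ good}}\mathcal Q_t\le4b\,\mathcal U. \tag{15}$$

**Step 4: conclusion.** At a good time, (11) and the Markov property give
$$\Lambda\,\mathbb E[\mathcal Q_t\mid\mathcal F_t]\ge\frac b2\|e_t\|_{\Sigma_D}^2-b\varepsilon\|e_t\|^2.$$
The block length $b$, which carries the only logarithm, cancels against (15). Using $\Sigma\preceq\Sigma_D+16\varepsilon I$ and (14),
$$\mathbb E\sum_{t\text{ good}}\|e_t\|_\Sigma^2\le8\Lambda\,\mathcal U+18\varepsilon T\,\mathcal U/a\lesssim(1+\varepsilon/\lambda)\,\mathcal U.$$
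The clipped iterate has error at most $\min\{\|e_t\|_\Sigma^2,4R^2\}$. By Step 2, the times that are not good contribute $\lesssim R^2\varepsilon T$ in expectation. Dividing by $\lceil T/2\rceil$ and using convexity proves the theorem. ∎

### D.2 Proof of Theorem 3.4 and Corollary 3.5

**Covariance.** Put $k=\lceil64L_\delta\rceil$ and $m=\lfloor T/(2k+1)\rfloor$. For $c_0$ large, $m\ge2^{13}n\log(1/\varepsilon)$. Let $\Gamma$ be the set of paths of length $m$ whose empirical covariance $\widehat\Sigma'$ satisfies $\Sigma\preceq2^{14}\widehat\Sigma'+c\lambda_0I$. By Proposition 3.10, $\mathbb P_\pi(\Gamma)\ge1/2$ for a universal $c$.

Apply Lemma C.1 with $p=1/4$. By Markov's inequality, the set of $x$ with
$$\mathbb P_x(N<k/16)\le2e^{-k/64}+16\psi_\pi(m)$$
has measure at least $1/2$. It is visited before time $m$ except with probability $2\psi_{\mu_0}(m)$. Thus, except with probability $\delta/2+18\psi(n)$, the trajectory contains at least $k/16$ disjoint segments in $\Gamma$. If $\overline\psi(n)\le1/8$, the second part of Lemma C.1 bounds this probability by $\delta/2$.

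Averaging over these segments and using $T\le6km$, we obtain
$$\Sigma_\lambda\preceq L\,\widehat\Sigma_\lambda,\qquad L\lesssim1+\lambda_0/\lambda. \tag{16}$$
Let $\zeta=T^{-1}\sum_{t<T}\Phi_t\xi_t$. Since $w_T-w_\star=\widehat\Sigma_\lambda^{-1}(\zeta-\lambda w_\star)$, inequality (16) implies
$$\mathcal E(\widehat f_\lambda,f_\star)\le L^2\|\Sigma_\lambda^{-1/2}(\zeta-\lambda w_\star)\|^2.$$

**Noise.** We use the following form of Pinelis (1994, Theorem 3.3). Suppose that Hilbert-space-valued martingale differences satisfy $\sum_t\mathbb E[\|z_t\|^q\mid\mathcal F_t]\le\frac{q!}2\nu^2\gamma^{q-2}$ almost surely for all $q\ge2$. Then $\|\sum_tz_t\|\le\nu\sqrt{2x}+2\gamma x$ with probability at least $1-2e^{-x}$.

Apply this to
$$z_t=\Sigma_\lambda^{-1/2}\Phi_t\xi_t\ \mathbf 1\Big\{\sum_{u\le t}\|\Sigma_\lambda^{-1/2}\Phi_u\|^2\le T\mathcal N\Big\},$$
with $\nu^2=\sigma^2T\mathcal N$, $\gamma=\kappa M/\sqrt\lambda$ and $x=L_\delta$. All the indicators equal one when $\operatorname{Tr}(\Sigma_\lambda^{-1}\widehat\Sigma)\le\mathcal N$. A union bound proves (3).

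**Corollary 3.5.** Take $\varepsilon=3c_0v\log(e+1/v)$. If $\varepsilon\le1/8$, then $n=\lceil2\vartheta/\varepsilon\rceil\le3\vartheta/\varepsilon$ satisfies $\overline\psi(n)\le\varepsilon$ and the condition on $T$. Apply the theorem with $\mathcal N=\kappa^2/\lambda$. If $\varepsilon>1/8$, then $\lambda_0\gtrsim\kappa^2$. In that case (16) holds trivially and the noise estimate is unchanged. ∎

## E Lower bounds: proofs

**Proof of Theorem 3.6.** First take $\Phi=\kappa\mathbf 1_A$ and $w_\star=\pm B$. On $\{\tau_A\ge T\}$ the data do not depend on the sign, so the average of the two errors is at least $\kappa^2B^2\pi(A)$. Hence $\mathfrak R(T)\ge\kappa^2B^2\psi(T)$.

Next suppose $\sigma>0$, and partition $\mathcal X$ into $d=\lceil3\kappa B\sqrt T/\sigma\rceil$ sets of measure $1/d$. Let $\Phi$ be $\kappa$ times the one-hot encoding of this partition. Give $w_\star$ independent uniform coordinates $\pm B/\sqrt d$, so that $f_\star=\pm z$ on each set, with $z=\kappa B/\sqrt d$.

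Condition on the trajectory. At least half of the sets are visited at most $2T/d$ times. For such a set, the two possible densities $p_\pm$ of its responses satisfy
$$\int\min\{p_+,p_-\}\ge\mathbb P\big(|N(0,1)|\ge z\sqrt{2T/d}/\sigma\big)\ge\mathbb P(|N(0,1)|\ge1/2)\ge\tfrac12.$$
Since $\frac12((y-z)^2+(y+z)^2)\ge z^2$ for every $y$, this set contributes at least $z^2/(2d)$ to the Bayes risk. Therefore
$$\mathfrak R(T)\ge\frac{\kappa^2B^2}{4d}\ge\frac1{24}\min\Big\{\kappa^2B^2,\frac{\sigma\kappa B}{\sqrt T}\Big\}.$$
Averaging the two bounds proves the theorem. ∎

**Proof of Corollary 3.7.** The lower bound follows from Theorem 3.6. For the upper bound, apply (2) at each $n\le T$, or use the zero estimator when it is better. Note that $n\Psi(n)$ is nondecreasing. Since $\pi$ is nonatomic, $\psi(1)\ge1/4$, so $T\Psi(T)\le4\max_{n\le T}n\psi(n)$. ∎

**Proof of Proposition 3.8.** Put $z=\|f_\star\|_{L^2(\pi)}$ and $\Phi_\pm=(f_\star\mp z\mathbf 1_A,\ \pm z\mathbf 1_A)$. On $\{\tau_A\ge T\}$, both maps give the same coefficient vector, of the form $(y,0)$. The average of the two errors is then
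$$z^2\big((y-1)^2+y^2\pi(A)\big)\ge\frac{z^2\pi(A)}{1+\pi(A)}\ge\frac{z^2\pi(A)}2.$$
Take expectations, and then the supremum over $A$. ∎
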